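\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}

\title{Can a finite precision kernel machine overfit? A Diophantine view on the capacity of smooth radial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel machine with $n$ centers can realize every labeling of those centers. For smooth radial kernels, approximation theory shows that very few labelings are realized with a visible margin, but it says nothing about classifiers with exponentially small values. Belkin conjectured that most of these are beyond the reach of polynomially many steps of gradient descent.

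We determine what a smooth kernel machine can represent when its centers are random points in a fixed dimension $d$ and its coefficients have $b$ bits, with no restriction on norm or margin. For the Gaussian kernel and integer coefficients, the machines are the polynomials of degree $m$, where $m^{d+1}\log_2 m=(d+1)!\,nb$, up to scale, a fixed weight and a small relative error. They can therefore memorize about $2m^d/d!\asymp (nb/\log n)^{d/(d+1)}$ random labels. The upper and lower bounds agree, constant included, up to replacing $b$ by $b+1$. This holds for all $b=o(n^{1/d}\log n)$. In the same range, and in any number format, training and test errors converge to each other uniformly over all machines. The range is sharp.

The exponent $d/(d+1)$ persists for other smooth radial kernels, and the conjecture follows: polynomially many steps of gradient descent reach at most $\exp(n^{d/(d+1)+o(1)})$ of the $2^n$ labelings.
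\end{abstract}

\section{Introduction}

Kernel machines predict with functions of the form
\[
f_c(x)=\sum_{i=1}^n c_iK(x_i,x),
\]
where $x_1,\dots,x_n\in\R^d$ are the training points. For the usual kernels the kernel matrix is invertible, so these functions realize all $2^n$ labelings of the sample. Generalization theory therefore restricts the norm of $f_c$ in the reproducing kernel Hilbert space $\H$, relative to its margin on the data.

Belkin~\cite{belkin} showed that for smooth radial kernels such restrictions are very severe. The ball of radius $R$ in $\H$ has fat shattering dimension $O(\log^d(R/\gamma))$ at margin $\gamma$. He also pointed out what this leaves open. A classifier uses only the sign of $f_c$, so every labeling is realized inside the unit ball by a function with tiny values. He conjectured \cite[Section~5]{belkin} that polynomially many steps of gradient descent cannot reach most of these functions. The underlying question is whether low fitting capacity belongs to smooth kernel machines themselves or only to the margin requirement.

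In this paper we drop both the norm and the margin, and ask only that each coefficient can be written with $b$ bits. Two guesses for the resulting capacity suggest themselves. The fat shattering bound for integer coefficients and unit margin gives $(b+\log n)^d$. Counting parameters gives $n$, which is the right order for independent random features even with one-bit weights~\cite{kimroche}. Neither guess is correct. The answer depends on how nearly an integer combination of kernel functions can cancel, which is a problem in Diophantine approximation. We show the following:\\
\indent{\bf 1.} Gaussian kernel machines with $b$-bit integer coefficients are essentially the weighted polynomials of an explicit degree $m$. Every machine is close to a polynomial of slightly larger degree, and every polynomial of slightly smaller degree is close to a rescaled machine (Theorems~\ref{thm:upper} and~\ref{thm:lower}).\\
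\indent{\bf 2.} Their capacity is of order $(nb/\log n)^{d/(d+1)}$. We find the leading constant up to one bit per coefficient. It depends neither on the kernel width nor on the distribution (Theorem~\ref{thm:capacity}).\\
\indent{\bf 3.} In any number format with $b=o(n^{1/d}\log n)$, including floating point, no Gaussian kernel machine overfits, whatever algorithm produced it. With $Cn^{1/d}\log n$ bits every labeling can be fit. For other smooth radial kernels the capacity has the same exponent in $n$ (Theorems~\ref{thm:generallower} and~\ref{thm:gen}).\\
\indent{\bf 4.} Belkin's conjecture holds in a strong form. The runs of gradient descent on all $2^n$ label vectors, taken together, reach only $2^{o(n)}$ labelings in polynomial time (Theorem~\ref{thm:gd}).

Throughout, the dimension and the kernel are fixed, the points are drawn independently from a bounded density, and the kernel is evaluated exactly. Only the coefficients are discrete.

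Section~\ref{sec:prelim} collects background and proves two lemmas on polynomials at random points. Section~\ref{sec:cancel} limits cancellation, and Section~\ref{sec:rich} proves the converse. Section~\ref{sec:capacity} computes the capacity. Section~\ref{sec:alg} treats generalization and gradient descent, and Section~\ref{sec:concl} concludes.

\section{Kernel machines, polynomials and random samples}\label{sec:prelim}

Let $\Omega=[0,1]^d$, let $\mu$ be a probability measure on $\Omega$ with a bounded density $p$, and let $x_1,\dots,x_n$ be independent with law $\mu$. ``With high probability'' means with probability tending to one, and $n$ is always large. The letter $C$ denotes constants depending on $d$, $\mu$ and the kernel. We write $\|f\|$ for the supremum norm on $\Omega$. A function $f$ {\it realizes} a labeling $y$ if $y_if(x_i)>0$ for all $i$.

\smallskip\noindent{\bf Kernels.} The Gaussian kernel is $\exp(-a|x-z|^2/2)$, with any fixed $a>0$. By a {\it smooth radial kernel} we mean a real analytic radial kernel $K$ with $K(x,x)=1$, such that $K-\theta G$ is positive semidefinite for some Gaussian kernel $G$ and some $\theta>0$. This includes the inverse multiquadrics $(1+|x-z|^2/\sigma^2)^{-\beta}$, the other main example in~\cite{belkin}. Indeed, they are Gamma mixtures of the functions $e^{-t|x|^2}$, and $e^{-t|x|^2}-2^{-d/2}e^{-|x|^2}$ has a nonnegative Fourier transform for $1\le t\le2$.

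\smallskip\noindent{\bf Number formats and the critical degree.} A {\it $b$-bit format} is any set $\A\subset\R$ with $|\A|\le2^{b+1}$, chosen before the sample is drawn. The extra bit is the sign. The main example is the set of integers of absolute value less than $2^b$, and we put
\[
\F_b=\{f_c:\ c\in\mathbb Z^n,\ \|c\|_\infty<2^b\}.
\]
Thus $\F_1$ has coefficients $0,\pm1$. Unless stated otherwise, $b=b_n$ is an integer with
\begin{equation}\label{eq:range}
1\le b=o(n^{1/d}\log n).
\end{equation}
For a budget of $u$ bits define $m(u)>1$ and $V(u)$ by
\[
m(u)^{d+1}\log_2m(u)=(d+1)!\,u,\qquad
V(u)=\frac{m(u)^d}{d!}\sim\frac1{d!}\left(\frac{(d+1)(d+1)!\,u}{\log_2u}\right)^{\frac d{d+1}}.
\]
For $m=m(nb)$ and for $m=m(n(b+1))$, Eq.~\ref{eq:range} gives
\begin{equation}\label{eq:scales}
n^{1/(d+2)}\le m,\qquad m^d=o(n),\qquad n^C2^bC^m=m^{o(m)}.
\end{equation}
Since $\sum_{|\alpha|\le D}(D-|\alpha|)=\binom{D+d}{d+1}$, we also have
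\begin{equation}\label{eq:water}
\prod_{|\alpha|\le D}m^{|\alpha|-D}=2^{-(t^{d+1}+o(1))u}\qquad\text{if } m=m(u),\ D=(t+o(1))m.
\end{equation}

\noindent{\bf Moments.} For the Gaussian kernel put $w(x)=e^{-a|x|^2/2}$. Then $f_c=wF_c$, where
\begin{equation}\label{eq:moments}
F_c(x)=\sum_ic_iw(x_i)e^{a\,x\cdot x_i}=\sum_\alpha\frac{a^{|\alpha|}}{\alpha!}M_\alpha(c)\,x^\alpha,
\qquad M_\alpha(c)=\sum_ic_iw(x_i)x_i^\alpha .
\end{equation}
The Taylor polynomial $T_DF_c$ of degree $D\ge1$ satisfies
\begin{equation}\label{eq:taylor}
\|F_c-T_DF_c\|\le\|c\|_1\,C^D/D!.
\end{equation}

\noindent{\bf Approximation theory.} Let $\Pi_D$ be the space of polynomials of degree at most $D$, and let $N_D=\binom{D+d}d$ be its dimension. Write $|P|_2$ for the Euclidean norm of the coefficients of $P$. Bernstein's growth inequality, applied in each variable, gives
\begin{equation}\label{eq:norms}
C^{-D}|P|_2\le\|P\|\le C^D|P|_2,\qquad P\in\Pi_D,\ D\ge1.
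\end{equation}
We use three classical results.

\begin{known}[Remez inequality, \cite{bg}]\label{thm:remez}
If $P\in\Pi_D$ and $U\subset\Omega$ has positive volume, then $\|P\|\le(4d/\vol U)^D\sup_U|P|$. Hence $\mu\{|P|\le t^D\|P\|\}\le Ct$ for $P\neq0$ and $D\ge1$.
\end{known}

\begin{known}[Cartan estimate]\label{thm:cartan}
Fix a complex neighborhood $U$ of $[0,1]$. If $h$ is holomorphic on $U^d$, $|h|\le1$ there, and $\|h\|\ge e^{-L}$ with $L\ge1$, then
$\vol\{x\in\Omega:|h(x)|<e^{-t^dL}\}\le Ce^{-t/C}$ for all $t\ge1$, where $C$ depends on $U$ and $d$.
\end{known}

For $d=1$ this is the minimum modulus estimate that follows from Jensen's formula, Harnack's inequality and Cartan's lemma \cite[Lecture~11]{levin}. For general $d$, start at a maximizer of $|h|$ on $\Omega$ and free one coordinate at a time.

\begin{known}[Cover, \cite{cover}]\label{thm:cover}
On $k$ independent points with law $\mu$, the space $\Pi_D$ almost surely realizes exactly $2\sum_{j<N_D}\binom{k-1}j$ labelings.
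\end{known}

\noindent{\bf Polynomials on subsets of the sample.} The support of a coefficient vector may be any subset of the sample, so we need estimates that hold for all subsets at once. The first uses the sample compression argument of~\cite{lw}.

\begin{lemma}\label{lem:norming}
Fix $0<\eps\le1/2$. With probability $1-O(1/n)$, for every $D\ge1$, every set $S$ of $s\ge(1+\eps)N_D$ indices and every $P\in\Pi_D$,
\[
\max_{i\in S}|P(x_i)|\ge\left(\frac s{2n}\right)^{C_\eps D}\|P\|.
\]
\end{lemma}
\begin{proof}
Put $t=(s/2n)^{C_\eps}$ and suppose that $P$ violates the claim. Scale $P$ so that its coefficient of largest modulus, say that of $x^\alpha$, equals $1$. Then $|P(x_i)|\le(Ct)^D$ on $S$. For $T\subset S$, let $P_T$ minimize $|Q|_2$ over those $Q\in\Pi_D$ which have coefficient $1$ at $x^\alpha$ and satisfy $|Q(x_i)|\le(Ct)^D$ for $i\in T$. Helly's theorem, applied to these slabs and the open ball $\{|Q|_2<|P_S|_2\}$, gives $T\subset S$ with $|T|\le N_D$ and $P_T=P_S$.

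Now fix $S,T,D,\alpha$. The polynomial $P_T$ depends only on the points indexed by $T$, and $\|P_T\|\ge C^{-D}$. There are at least $\eps s/2$ other points in $S$. By Theorem~\ref{thm:remez}, each falls in $\{|P_T|\le(Ct)^D\}$ with conditional probability at most $C't$, independently. For a given $s$ there are at most $(en/s)^s2^ss^2$ choices of $S,T,D,\alpha$. If $C_\eps$ is large, the failure probability is at most
\[
\sum_{s\le n}(8en/s)^s(C't)^{\eps s/2}\le\sum_{s\le n}(s/2n)^s=O(1/n).\qedhere
\]
\end{proof}

Let $\Ev$ be the event that Lemma~\ref{lem:norming} holds with $\eps=1/2$ and that the sample points are at distance at least $n^{-3}$ from each other. Then $\P(\Ev)=1-O(1/n)$. On this event, deep cancellation requires many coefficients of substantial size.

\begin{lemma}\label{lem:spread}
There are constants $C_1$ and $D_0\ge2$ such that on $\Ev$ the following hold for all $D\ge D_0$.\\
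(1) Let $v\in\R^n$ with $\|v\|_\infty=1$. If $|\sum_iv_iR(x_i)|\le n^{-C_1D}\|R\|$ for all $R\in\Pi_{2D}$, then at least $2N_D$ entries of $v$ have modulus at least $n^{-C_1D}$.\\
(2) Any values $y_i$ on fewer than $2N_D$ sample points are interpolated by some $R\in\Pi_{2D}$ with $\|R\|\le n^{C_1D}\|y\|_1$.
\end{lemma}
\begin{proof}
Reorder so that $|v_1|\ge|v_2|\ge\cdots$, put $v_i=0$ for $i>n$, and let $\eta=n^{-C_1D}$. We show by induction that $|v_{2N_j}|\ge n^{-C_1j}$ for $1\le j\le D$.

Let $s=2N_{10d}$ and $D_0=s$. Testing against $R=\prod_{i=2}^{s-1}|x-x_i|^2$ gives $n^{-6s}\le d^s(\eta+n|v_s|)$. For large $C_1$ this settles all $j\le10d$.

For $j>10d$ put $j'=\lfloor(1-\frac1{10d})j\rfloor$. Then $N_{j'}/N_j\ge(j'/j)^d\ge4/5$. Among the $v_i$ with $i<2N_j$, one sign occurs fewer than $N_j$ times, and we may assume it is the negative one. Choose $Q\in\Pi_j$ with $\|Q\|=1$ that vanishes at the corresponding points. By induction $v_{2N_{j'}}\neq0$, so $2N_{j'}\le n$. Since $2N_{j'}\ge\frac32N_j$, Lemma~\ref{lem:norming} gives $i\le2N_{j'}$ with $|Q(x_i)|\ge n^{-Cj}$. For this index $v_i\ge n^{-C_1j'}$. Testing against $Q^2$, we obtain
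\[
n^{-C_1j'-2Cj}\le\eta+n|v_{2N_j}|.
\]
If $C_1\ge10d(2C+2)$, the left side is at least $n^{2-C_1j}$. This completes the induction.

By (1), every nonzero $v$ supported on a set $S$ with $|S|<2N_D$ satisfies $\sup_{\|R\|\le1}\sum_iv_iR(x_i)\ge n^{-C_1D}\|v\|_\infty$. Statement (2) is the dual of this inequality.
\end{proof}

\section{Limits on cancellation in machines with finitely many bits}\label{sec:cancel}

We first bound the probability that a fixed coefficient vector has many small moments. The sample points serve as the variables, one for each moment. Let $\Lambda_D=\{\alpha:|\alpha|\le D,\ \alpha_1\ge1\}$, so that $|\Lambda_D|=N_{D-1}$.

\begin{lemma}\label{lem:anti}
Let $D\ge1$. Fix $c\in\R^n$ with $\|c\|_\infty\le1$ that has $s\ge\frac32N_{D+1}$ entries of modulus at least $\tau$. Then for all $\delta_\alpha>0$,
\[
\P\big(\Ev\text{ and }|M_\alpha(c)|\le\delta_\alpha\text{ for all }\alpha\in\Lambda_D\big)\le\prod_{\alpha\in\Lambda_D}(H\delta_\alpha),
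\qquad H=\frac{n^C}{\tau^2}\left(\frac{2n}s\right)^{CD}.
\]
\end{lemma}
\begin{proof}
Let $S$ index these entries and put $N=|\Lambda_D|$. If $P$ is spanned by the monomials in $\Lambda_D$, then $wP$ vanishes on the face of $\Omega$ where the first coordinate is zero. Hence $\|\partial_1(wP)\|\ge\|wP\|\ge C^{-D}|P|_2$. Since $\partial_1(wP)\in w\Pi_{D+1}$, on $\Ev$ we get
\[
\max_{i\in S}|\partial_1(wP)(x_i)|\ge(s/2n)^{CD}|P|_2 .
\]
So the $s\times N$ matrix $J$ with entries $\partial_1(wx^\alpha)(x_i)$ has rank $N$. Let $I$ be a set of $N$ rows maximizing $|\det J_I|$. By Cramer's rule, every row of $J$ is a combination of these rows with coefficients in $[-1,1]$. The least singular value of $J_I$ is therefore at least $(s/2n)^{CD}/n$.

Fix one of the at most $n^N$ sets $I$. Freeze all coordinates of the sample except the first coordinates $t\in[0,1]^N$ of the points in $I$, and consider $\Psi(t)=(M_\alpha(c))_{\alpha\in\Lambda_D}$. Its derivative is $J_I^{\top}\operatorname{diag}(c_i)$. We only need to consider those $t$ where the least singular value of $\Psi'(t)$ is at least
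\[
\rho=\tau(s/2n)^{CD}/n .
\]
Differentiating the entries gives $\|\Psi'(t)-\Psi'(t')\|_{\rm op}\le Cn^3\|t-t'\|_\infty$. Divide $[0,1]^N$ into at most $(Cn^3/\rho)^N$ cubes on which $\Psi'$ varies by at most $\rho/2$. On a cube containing a relevant $t$, the map $\Psi$ is injective and $|\det\Psi'|\ge(\rho/2)^N$. The part of this cube mapped into $\prod[-\delta_\alpha,\delta_\alpha]$ thus has volume at most $\prod(4\delta_\alpha/\rho)$. The points in $I$ have joint density at most $\|p\|_\infty^N$. Integrating over the frozen coordinates and summing over the cubes and over $I$ proves the lemma.
\end{proof}

Lemmas~\ref{lem:spread} and~\ref{lem:anti} combine into a bound with no assumption on $c$. There is a constant $B_0$ such that for every fixed $c\neq0$, every $D\ge D_0$ and every $B\ge B_0$,
\begin{equation}\label{eq:crude}
\P\Big(\Ev\text{ and }\max_{|\alpha|\le2D}|M_\alpha(c)|\le n^{-BD}\|c\|_\infty\Big)\le n^{-BDN_{D-2}/2}.
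\end{equation}
To see this, let $\|c\|_\infty=1$ and suppose the event is nonempty. By Eq.~\ref{eq:norms}, Lemma~\ref{lem:spread} applies to the normalized vector $(c_iw(x_i))_i$. So $c$ has $2N_D$ entries of modulus at least $n^{-2C_1D}$. This is a property of $c$ alone, and Lemma~\ref{lem:anti} applies in degree $D-1$ with $H\le n^{CD}$.

\begin{theorem}[Cancellation in an arbitrary format]\label{thm:cancel}
Let $K$ be a smooth radial kernel, let $\A$ be a $b$-bit format and let $m=m(nb)$. With high probability, all $c\in\A^n$ satisfy
\[
\|c\|_1\,\|f_c\|\ \ge\ \|f_c\|_\H^2\ \ge\ n^{-Cm}\|c\|_1^2 .
\]
The same holds for all $c\in\R^n$ if $m$ is replaced by $n^{1/d}$.
\end{theorem}
\begin{proof}
The first inequality follows from $\|f_c\|_\H^2=\sum_ic_if_c(x_i)$. Since $K$ dominates a Gaussian kernel, it suffices to prove the second one for the Gaussian kernel. As $\|f_c\|_\H\ge\|f_c\|$, we need only bound $\|F_c\|$ from below.

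Take $D=\lceil m\rceil$, so that $DN_{D-2}\log n\ge n(b+1)/C$. For a large constant $B$, Eq.~\ref{eq:crude} survives a union bound over $\A^n$. Thus every nonzero $c\in\A^n$ has a moment of order at most $2D$ exceeding $n^{-BD}\|c\|_\infty$ in modulus. For real coefficients take instead $D\asymp n^{1/d}$ with $2N_D>n$. Then Lemma~\ref{lem:spread}(1) gives the same conclusion directly.

In both cases Eqs.~\ref{eq:moments} and~\ref{eq:norms} give $\|T_jF_c\|\ge C^{-j}n^{-CD}\|c\|_1$ for $j\ge2D$. Let $j$ be a large constant multiple of $D$. Since $D\ge n^{1/(d+2)}$, the remainder in Eq.~\ref{eq:taylor} is at most half of this bound.
\end{proof}

For integer coefficients the same tools give the exact degree.

\begin{theorem}[Every machine is nearly a polynomial]\label{thm:upper}
Let $K$ be Gaussian, $0<\eps<1$ and $m=m(n(b+1))$. With high probability, for every $f\in\F_b$ there is a polynomial $P$ of degree at most $(1+\eps)m$ with
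\[
\|f-wP\|\le m^{-\eps m/9}\|P\|.
\]
\end{theorem}
\begin{proof}
Put $D=\lceil(1+\eps/2)m\rceil$. Call a nonzero integer vector $c$ with $\|c\|_\infty<2^b$ {\it bad} if $|M_\alpha(c)|\le m^{|\alpha|-D}\|c\|_\infty$ for all $|\alpha|\le D$. We show that with high probability no vector is bad. Let $\kappa>0$ be a small constant.

First consider vectors with fewer than $\kappa n$ nonzero entries. There are at most $(e/\kappa)^{\kappa n}2^{\kappa n(b+1)}$ of them. Let $D_1=\lfloor\gamma m\rfloor$, where $\gamma\le1/4$ is a constant so small that $m^{-m/2}\le n^{-B_0D_1}$. By Eq.~\ref{eq:crude} in degree $D_1$, the probability that $\Ev$ holds and a given vector is bad is at most $2^{-\gamma'n(b+1)}$. Here $\gamma'>0$ does not depend on $\kappa$, so the union bound succeeds for small $\kappa$.

For the other vectors apply Lemma~\ref{lem:anti} to $c/\|c\|_\infty$, with $s=\lceil\kappa n\rceil$ and $\tau=2^{-b}$. By Eq.~\ref{eq:scales} we have $s\ge\frac32N_{D+1}$ and $H=m^{o(m)}$. By Eq.~\ref{eq:water} in degree $D-1$, the probability for a given vector is at most
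\[
2^{-((1+\eps/2)^{d+1}-o(1))\,n(b+1)}.
\]
There are fewer than $2^{n(b+1)}$ vectors, so the union bound succeeds again.

Now let $c\ne0$ and let $P$ be the Taylor polynomial of $F_c$ of degree $\lfloor(1+\eps)m\rfloor$. Since $c$ is not bad and $\alpha!\le(2m)^{|\alpha|}$ for $|\alpha|\le D$, Eqs.~\ref{eq:moments} and~\ref{eq:norms} give $\|P\|\ge m^{-(1+\eps/2+o(1))m}\|c\|_\infty$. By Eq.~\ref{eq:taylor}, $\|F_c-P\|\le m^{-(1+\eps-o(1))m}\|c\|_\infty$. The claim follows.
\end{proof}

\begin{remark}
The closest classical result is due to Borwein, Erd\'elyi and K\'os~\cite{bek}. They show that a nonzero polynomial of degree $n$ with coefficients $0,\pm1$ has supremum at least $\exp(-C\sqrt n)$ on $[0,1]$. This is analogous to Theorem~\ref{thm:cancel} for $d=b=1$, with equally spaced centers. A union bound over coefficient vectors is standard in random number partitioning~\cite{kklo}. Here the vectors being balanced have a growing number of coordinates but only $d$ degrees of freedom each.
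\end{remark}

\section{Every polynomial of lower degree is nearly a machine}\label{sec:rich}

Rounding real coefficients to $b$ bits gives a relative accuracy of only $2^{-b}$, whereas a general polynomial of degree $m$ requires cancellation to order $m^{-m}$. The next theorem shows that the bits of different coefficients can be pooled to achieve it. The proof is Fourier analytic, in the spirit of Banaszczyk's transference theorem~\cite{banaszczyk} and of the existence proofs of Kuperberg, Lovett and Peled~\cite{klp}. Since the target may be scaled down, positivity takes the place of a local limit theorem.

\begin{theorem}\label{thm:lower}
Let $K$ be Gaussian, $0<\eps<1$ and $m=m(nb)$. With high probability, for every polynomial $P$ of degree at most $(1-\eps)m$ there are $f\in\F_b$ and $\lambda>0$ with
\[
\|\lambda f-wP\|\le m^{-\eps m/9}\|P\|.
\]
\end{theorem}
\begin{proof}
Assume $\|P\|=1$. Put $\gamma=\eps/4$, $D=\lfloor(1-\gamma)m\rfloor$ and $\tau=m^{-(1-2\gamma)m}$. All multi-indices below have $|\alpha|\le D$, and we set $h_\alpha=m^{|\alpha|-D}$.

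\smallskip\noindent{\it Step 1: the target moments.} The sum $\sum c_i$ is an integer, which imposes one linear condition on the target. Let $X\sim N(0,a^{-1}I_d)$. Choose an even $j$ with $0\le j-(1-3\gamma)m\le2$, and put
\[
\tilde P=P-\theta x^{je_1},\qquad\theta=\E P(X)\big/\E X^{je_1}.
\]
The numerator is at most $C^mm^{(1-4\gamma)m/2}$ in modulus and the denominator is at least $m^{j/2-o(m)}$. So $|\theta|\le m^{-\gamma m/2+o(m)}$.

Let $t_\alpha=\tau\,\alpha!\,a^{-|\alpha|}\tilde P_\alpha$, where $\tilde P_\alpha$ are the coefficients of $\tilde P$. The function $1/w(x)=\E e^{a\,x\cdot X}$ has Taylor coefficients $v_\alpha=a^{|\alpha|}\E X^\alpha/\alpha!$. Since $\E\tilde P(X)=0$, we have
\begin{equation}\label{eq:target}
\sum_\alpha v_\alpha t_\alpha=0,\qquad\|t\|_1\le m^{-\gamma m+o(m)}.
\end{equation}
It suffices to find $f_c\in\F_b$ with
\begin{equation}\label{eq:goal}
|M_\alpha(c)-t_\alpha|\le\sqrt{nb}\;h_\alpha\quad\text{for all }\alpha .
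\end{equation}
Indeed, then $\|T_DF_c-\tau\tilde P\|\le\sqrt{nb}\,e^{adm}m^{-D}$, and the remainder in Eq.~\ref{eq:taylor} is at most $m^{-D+o(m)}$. Hence $\|F_c/\tau-P\|\le m^{-\gamma m/2+o(m)}$, as required.

\smallskip\noindent{\it Step 2: a Fourier identity.} Let the $c_i$ be independent, each a difference of two independent uniform variables on $\{0,\dots,2^b-1\}$. The function $\phi(u)=\E e^{2\pi\mathrm ic_1u}$ has period $1$, values in $[0,1]$ and mean $2^{-b}$. Let $\xi_\alpha$ be independent with densities $h_\alpha e^{-\pi h_\alpha^2\xi_\alpha^2}$, and put
\[
g_\xi(x)=w(x)\sum_\alpha\xi_\alpha x^\alpha,\qquad\Phi(\xi)=\prod_{i=1}^n\phi(g_\xi(x_i))\ge0 .
\]
Since $\sum_\alpha\xi_\alpha M_\alpha(c)=\sum_ic_ig_\xi(x_i)$, we have
\[
\mathcal I(t):=\E_c\exp\Big(-\pi\sum_\alpha\frac{(M_\alpha(c)-t_\alpha)^2}{h_\alpha^2}\Big)=\E_\xi\big[\cos(2\pi\,\xi\cdot t)\,\Phi(\xi)\big].
\]
If $\mathcal I(t)\ge2^{-nb}$, then some $c$ satisfies Eq.~\ref{eq:goal}. Call $\xi$ {\it slow} if $\max_l\|\partial_lg_\xi\|\le m^{\gamma m/2}$, and {\it fast} otherwise.

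\smallskip\noindent{\it Step 3: slow frequencies.} Each $\partial_lg_\xi$ lies in $w\Pi_{D+1}$, and $|w|$ is bounded above and below on the complex unit polydisc. For slow $\xi$, Eq.~\ref{eq:norms} thus bounds $\nabla g_\xi$ there by $C^mm^{\gamma m/2}$. Integrating from the origin gives a bound of the same form for $(g_\xi-\xi_0)/w$. By Cauchy's estimates, $|\xi_\alpha-\xi_0v_\alpha|\le C^mm^{\gamma m/2}$. Now Eq.~\ref{eq:target} gives $\xi\cdot t=o(1)$, so the cosine is at least $1/2$ for every slow $\xi$.

Let $r=2^{-b}n^{-2}$. Every $\xi$ with $\|\xi\|_\infty\le r$ is slow. It also has $\Phi(\xi)\ge1/2$, because $\phi(u)\ge1-2\pi2^b|u|$ and $\|g_\xi\|\le N_Dr=o(2^{-b}/n)$. By Eqs.~\ref{eq:scales} and~\ref{eq:water}, the slow frequencies contribute at least
\[
\frac14\prod_\alpha(rh_\alpha)=2^{-((1-\gamma)^{d+1}+o(1))nb}\ge2^{-(1-\gamma)nb}.
\]

\noindent{\it Step 4: fast frequencies.} Fix a fast $\xi$, write $g=g_\xi$, and choose $l$ with $\|\partial_lg\|>m^{\gamma m/2}$. Let $Z=\{x\in\Omega:|\partial_lg(x)|<m^2\}$ and fix a small $\kappa>0$. On $\Ev$, Lemma~\ref{lem:norming} applied to $\partial_lg/w$ shows that fewer than $\kappa n$ sample points lie in $Z$.

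We next bound $q=\int_{\Omega\setminus Z}\phi(g)\,d\mu$. Since $\partial_l^2g\in w\Pi_{D+2}$, a segment parallel to $e_l$ meets $\Omega\setminus Z$ in $O(m)$ intervals on each of which $\partial_lg$ is monotone. The function $\phi-2^{-b}$ has a primitive bounded by $2^{-b}$. Integration by parts therefore bounds the integral of $\phi(g)-2^{-b}$ over each interval by $3\cdot2^{-b}/m^2$. So for every axis-parallel cube $U\subset\Omega$,
\[
\int_{U\setminus Z}\phi(g)\,dx\le2^{-b}(\vol U+C/m).
\]
Taking $U=\Omega$ gives $q\le2\|p\|_\infty2^{-b}$. Approximating $p$ in $L^1$ by its averages on a fine grid gives $q\le2^{-b}+o(1)$. We use the first bound if $2^{\kappa b}\ge2\|p\|_\infty$ and the second otherwise. In both cases $q\le2^{-(1-\kappa)b}$ for large $n$, uniformly in $\xi$.

Summing over the possible sets of sample points in $Z$, the expectation over the sample satisfies
\[
\E[1_\Ev\Phi(\xi)]\le(e/\kappa)^{\kappa n}\,2^{-(1-\kappa)^2nb}\le2^{-(1-\gamma/3)nb}
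\]
if $\kappa$ is small. By Fubini's theorem and Markov's inequality, with high probability $\E_\xi[\Phi(\xi);\,\xi\text{ fast}]\le2^{-(1-\gamma/2)nb}$. This event does not involve $t$. On it, Step~3 gives $\mathcal I(t)\ge2^{-nb}$ for all targets at once.
\end{proof}

\begin{remark}
Eq.~\ref{eq:water} explains the critical degree. For terms of degree $m$ to be visible in $F_c$, the moment of order $\alpha$ must be tuned to about $(m-|\alpha|)\log_2m$ bits. The critical degree is the one at which these costs add up to $nb$.
\end{remark}

\section{The (sublinear) capacity of smooth kernel machines}\label{sec:capacity}

To pass from functions to labelings, we need to know that errors of the size in Theorems~\ref{thm:upper} and~\ref{thm:lower} do not matter at random points. The following lemma is proved in Appendix~\ref{app:margin}.

\begin{lemma}\label{lem:margin}
Fix $\gamma>0$, and let $z_1,\dots,z_k$ be independent with law $\mu$, where $k\le3N_D$. With probability tending to one as $D\to\infty$, the following holds for every labeling $y$. If some nonzero $P\in\Pi_D$ satisfies $y_iP(z_i)\ge-D^{-\gamma D}\|P\|$ for all $i$, then some nonzero $P'$ of degree at most $(1+\gamma)D$ satisfies $y_iP'(z_i)\ge D^{-\gamma D}\|P'\|$ for all $i$.
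\end{lemma}

\begin{theorem}[Capacity of Gaussian kernel machines]\label{thm:capacity}
Let $K$ be Gaussian, $0<\eps<1$, $V_-=V(nb)$ and $V_+=V(n(b+1))$. Let $z_1,\dots,z_k$ be independent with law $\mu$. They may be fresh points or the first $k$ centers. With high probability:\\
(1) $\F_b$ realizes all labelings of these points if $k\le(1-\eps)V_-$, and does not if $k\ge(1+\eps)V_+$.\\
(2) The fraction of labelings it realizes is $1-o(1)$ if $k\le(2-\eps)V_-$, and $o(1)$ if $k\ge(2+\eps)V_+$.
\end{theorem}
\begin{proof}
Take $\delta>0$ small in terms of $\eps$, and put $\gamma=\delta/20$.

For the lower bounds let $D=\lfloor(1-2\delta)m(nb)\rfloor$. By Lemma~\ref{lem:margin}, any labeling realized by $\Pi_D$ is realized with relative margin $D^{-\gamma D}$ in degree at most $(1-\delta)m(nb)$. This margin is far larger than the error in Theorem~\ref{thm:lower} with parameter $\delta$, so $\F_b$ realizes the labeling.

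For the upper bounds we may discard points and assume $k\le\lceil(2+\eps)V_+\rceil$. Let $D=\lfloor(1+\delta)m(n(b+1))\rfloor$. By Theorem~\ref{thm:upper}, any labeling realized by $\F_b$ meets the hypothesis of Lemma~\ref{lem:margin}. It is therefore realized in degree at most $(1+\gamma)D$.

The two polynomial spaces have dimensions $(1-O(\delta))V_-$ and $(1+O(\delta))V_+$. By Theorem~\ref{thm:cover}, such a space of dimension $N$ realizes all labelings exactly when $k\le N$. The fraction it realizes is the probability that a binomial $(k-1,1/2)$ variable is less than $N$. Both claims follow.
\end{proof}

When $b\to\infty$ we have $V_+\sim V_-$, so the thresholds are asymptotically exact. In that case memorizing $k$ random labels takes
\[
nb\sim\frac{(d!)^{1/d}}{d(d+1)}\left(\frac k2\right)^{1+1/d}\log_2k
\]
bits, however they are divided between centers and precision within the range of Eq.~\ref{eq:range}.

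The exponent is not special to the Gaussian kernel. The next lower bound is proved in Appendix~\ref{app:general}, and Theorem~\ref{thm:gen} matches it up to logarithmic factors.

\begin{theorem}\label{thm:generallower}
For every smooth radial kernel, with high probability $\F_1$ realizes all labelings of some set of at least $n^{d/(d+1)}/\log^Cn$ sample points.
\end{theorem}

Earlier work on coarse quantization gives approximation guarantees, for example for random features~\cite{zhang} and for polynomials with one-bit Bernstein coefficients~\cite{gunturk}. We are not aware of an earlier sublinear upper bound on the capacity of kernel machines that allows all $n$ centers and requires no margin.

\section{Generalization without margins and the reach of gradient descent}\label{sec:alg}

Let $(x_i,y_i)$ be independent samples from any distribution on $\Omega\times\{-1,1\}$ with marginal $\mu$. Write $\err(f)=\P(yf(x)\le0)$, and let $\err_n(f)$ be the corresponding training error. Let $\G_L$ be the class of finite sums $f=\sum c_iK(z_i,\cdot)$, with arbitrary centers in $\Omega$, such that $\|f\|\ge e^{-L}\|c\|_1>0$. This class does not depend on the sample.

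\begin{lemma}\label{lem:uc}
Let $L=L_n\to\infty$ and $\Delta=\sup_{f\in\G_L}|\err(f)-\err_n(f)|$. With high probability:\\
(1) For the Gaussian kernel, $\Delta\le C\sqrt{D^d/n}+D^{-2/3}$, where $D=\lceil5L/\log L\rceil$.\\
(2) For any smooth radial kernel, $\Delta\le\sqrt{L^d/n}\,\log^Cn$, and $\G_L$ realizes at most $\exp(L^d\log^Cn)$ labelings of the sample.
\end{lemma}
\begin{proof}
Suppose $h$ has the same sign as $f$, and $\|h-P\|\le\eta$ with $P\in\Pi_D$. Then
\[
\{yP\le-\eta\}\subset\{yf\le0\}\subset\{yP\le\eta\}.
\]
The sets $\{yP\le t\}$, with $P\in\Pi_D$ and $t\in\R$, have VC dimension at most $N_D+1$. The VC inequality \cite[Section~3]{bbl} thus gives, with high probability and simultaneously for all such $f,P,\eta$,
\[
|\err(f)-\err_n(f)|\le C\sqrt{N_D/n}+\mu\{|P|\le\eta\}.
\]

For (1) take $h=f/w$ and $P=T_Dh$. By Eq.~\ref{eq:taylor} we can take $\eta=D^{-(4/5-o(1))D}\|P\|$. Theorem~\ref{thm:remez} bounds the last term by $D^{-2/3}$.

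For (2) take $h=f/(C\|c\|_1)$, which is holomorphic and bounded by $1$ on a fixed complex neighborhood of $\Omega$. By Theorem~\ref{thm:cartan}, $\mu\{|h|\le2\eta\}\le1/n$ for $\eta=\exp(-CL\log^dn)$. Truncating the Chebyshev expansion of $h$ gives $P$ with $\|h-P\|\le\eta$ and $D\le CL\log^dn$. Then $\mu\{|P|\le\eta\}\le1/n$, and the bound on $\Delta$ follows.

By the relative VC inequality \cite[Section~5.1]{bbl}, with high probability every set $\{|P|\le\eta\}$ of measure at most $1/n$ contains at most $CN_D\log n$ sample points. By Sauer's lemma, the sets $\{P>\eta\}$ and $\{P<-\eta\}$ divide the sample in at most $n^{CN_D}$ ways. Each division determines all but $CN_D\log n$ of the labels, which gives the count.
\end{proof}

\begin{theorem}[Generalization in any number format]\label{thm:gen}
Let $\A$ be a $b$-bit format. For the Gaussian kernel, with high probability
\[
\sup_{c\in\A^n}|\err(f_c)-\err_n(f_c)|\le C\sqrt{V(nb)/n}=o(1).
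\]
For any smooth radial kernel, with high probability the supremum is at most $(b^d/n)^{1/(2d+2)}\log^Cn$, and these machines realize at most $\exp((nb)^{d/(d+1)}\log^Cn)$ labelings of the sample.
\end{theorem}
\begin{proof}
Let $m=m(nb)$. The case $c=0$ is trivial. By Theorem~\ref{thm:cancel}, all other machines lie in $\G_L$ with $L=Cm\log n$, so Lemma~\ref{lem:uc} applies. In the Gaussian case $D\asymp m$, and the term $D^{-2/3}$ is negligible because $m^d/n\ge1/(Cm\log m)$.
\end{proof}

\noindent{\bf The range is sharp.} By the last part of Theorem~\ref{thm:cancel}, the matrix $\mathbf K=(K(x_i,x_j))$ has least eigenvalue at least $n^{-Cn^{1/d}}$. Rounding $n\mathbf K^{-1}y$ to integers changes the values $ny_i$ by at most $n/2$. So $Cn^{1/d}\log n$ bits realize every labeling, and uniform convergence fails for random labels.

Smoothness is essential. For the Laplace kernel, the least eigenvalue is at least a constant times the separation of the points \cite[Chapter~12]{wendland}. The same rounding then realizes every labeling with $O(\log n)$ bits.

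\smallskip
Finite precision is also enough regularization on its own.

\begin{corollary}
For the Gaussian kernel, the test error of any minimizer of $\err_n$ over $\F_b$ converges in probability to the Bayes error.
\end{corollary}
\begin{proof}
Polynomials are dense in $L^1(\mu)$, so there is a fixed $P\ne0$ with $\err(P)$ arbitrarily close to the Bayes error. Since $\mu\{P=0\}=0$, Theorem~\ref{thm:lower} gives machines in $\F_b$ with error $\err(P)+o(1)$. Now apply Theorem~\ref{thm:gen}.
\end{proof}

Belkin, Ma and Mandal~\cite{bmm} proved that a Gaussian kernel classifier which fits noisy labels with a fixed margin has norm at least $\exp(n^{1/d}/C)$. They observed that even the bounds that are logarithmic in the norm contain a nonzero accuracy parameter. Theorem~\ref{thm:gen} puts no condition on the values of the function.

\smallskip\noindent{\bf Gradient descent.} We now turn to the conjecture, for which we allow exact real arithmetic. Fix a loss $\ell$ that is bounded below, has a $\beta$-Lipschitz derivative and satisfies $\ell'(0)\ne0$. The square and logistic losses are examples. For $y\in\{-1,1\}^n$ let $\mathcal L_y(f)=\frac1n\sum\ell(y_if(x_i))$. Gradient descent in $\H$, with a fixed step $0<\eta\le1/\beta$, is
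\[
f^{(0)}=0,\qquad f^{(t+1)}=f^{(t)}-\eta\nabla\mathcal L_y(f^{(t)}).
\]
The constants below may also depend on $\ell$, $\eta$ and the exponent $q$.

\begin{theorem}[Computational reach]\label{thm:gd}
Let $K$ be a smooth radial kernel and fix $q$. With high probability:\\
(1) The iterates $f^{(t)}$ with $t\le n^q$, over all $2^n$ choices of $y$ together, realize at most $\exp(n^{d/(d+1)}\log^Cn)$ labelings of the sample.\\
(2) The same bound holds for all functions obtained from $0$ by at most $n^q$ updates $f\mapsto f\pm\eta K(x_i,\cdot)$, with arbitrary indices and signs. This covers the kernel perceptron and constant step subgradient methods for the hinge loss.\\
(3) Let $K$ be Gaussian and let the labels be independent fair signs. If $\log T=o(n^{1/d}\log n)$, every iterate up to time $T$ has training error at least $1/2-o(1)$. For the square loss, $\exp(Cn^{1/d}\log n)$ steps fit any labels.
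\end{theorem}
\begin{proof}
Let $m=m(n)$. The first gradient is $\ell'(0)f_y/n$, and $y$ is a vector in a one-bit format. Theorem~\ref{thm:cancel} gives $\|\nabla\mathcal L_y(0)\|_\H^2\ge n^{-Cm}$ for all $y$ at once. The functional $\mathcal L_y$ is $\beta$-smooth, so each step decreases it by at least $\frac\eta2\|\nabla\mathcal L_y\|_\H^2$. Hence for all $t\ge1$,
\[
n^{-Cm}\le\mathcal L_y(0)-\mathcal L_y(f^{(t)})\le|\ell'(0)|\,\|f^{(t)}\|+\tfrac\beta2\|f^{(t)}\|^2 .
\]
Since $\ell'^{\,2}\le2\beta(\ell-\inf\ell)$ and the loss decreases, each step changes the coefficient vector by at most $C$ in the norm $\|\cdot\|_1$. Thus all iterates with $1\le t\le T$ lie in $\G_L$, where $L=C(m\log n+\log T)$.

Now Lemma~\ref{lem:uc}(2) gives (1). Lemma~\ref{lem:uc}(1) gives the first half of (3), since there $D=o(n^{1/d})$ and every $f$ has $\err(f)\ge1/2$. For the square loss $\ell(u)=(1-u)^2/2$, each step multiplies the residual by $I-\eta\mathbf K/n$, so the eigenvalue bound above gives the second half. Finally, (2) is Theorem~\ref{thm:gen} with $b=O(\log n)$.
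\end{proof}

\begin{remark}
The conjecture in~\cite{belkin} is stated informally, and part (1) is our precise reading of it. Earlier bounds on the reach of gradient descent~\cite{mabelkin,belkin} concern approximation in norm or fitting with a margin. The informal operation count in~\cite{belkin} has the exponent $n^{2/d}$. Part (3) shows that on random samples the correct order for the Gaussian kernel is $n^{1/d}\log n$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The limited fitting capacity of smooth kernels does not depend on a margin requirement. Allowing exponentially small values raises the capacity from polylogarithmic to about $(nb)^{d/(d+1)}$, but it stays sublinear in $n$ until each coefficient has about $n^{1/d}$ bits.

Our results are asymptotic, for a fixed dimension and width. They do not contradict experiments in which Gaussian kernels fit noise in high dimension~\cite{bmm}, where $n^{1/d}$ is small. It would be useful to let $d$ and the width vary with $n$. We also leave open the one-bit gap between Theorems~\ref{thm:upper} and~\ref{thm:lower}, the exact constant for other smooth kernels, and whether the same capacity bound holds when the labeled points are chosen adversarially after the centers.

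\appendix

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}

By adding independent points, labeled by the sign of $P$, we may assume $k=3N_D$. Let $\|P\|=1$ and fix a small $\kappa>0$. We apply Lemma~\ref{lem:norming} with $\eps=\kappa$, and Lemma~\ref{lem:spread}, to these $k$ points. Thus every $Q\in\Pi_D$ has modulus at least $\rho\|Q\|$ somewhere on any $s=\lceil(1+\kappa)N_D\rceil$ of the points, where $\rho=6^{-C_\kappa D}$. Note that $\rho=D^{-o(D)}$.

Let $S$ index the $s$ smallest values of $|P(z_i)|$. Outside $S$ we have $|P(z_i)|\ge\rho$, and hence $y_iP(z_i)\ge\rho$. Choose $I\subset S$ of size $N_D$ that maximizes the modulus of the Vandermonde determinant. By Cramer's rule, the polynomial $Q\in\Pi_D$ that interpolates $y$ on $I$ is bounded by $N_D$ on $S$. So $\|Q\|\le N_D/\rho$. Put $P_1=P+\rho^2Q/(2N_D)$. Then $\|P_1\|\le2$, and
\[
y_iP_1(z_i)\ge\rho^2/(4N_D)\qquad\text{for all }i\notin W:=S\setminus I .
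\]

It remains to correct the at most $\kappa N_D+1$ points of $W$. Let $D_1=\lceil\kappa^{1/d}D\rceil$, so that $2N_{D_1}\ge2\kappa N_D>|W|+1$. Lemma~\ref{lem:spread}(2) gives polynomials in $\Pi_{2D_1}$, of norm at most $B=k^{C_1D_1+1}$, as follows. The polynomial $R_0$ equals $y$ on $W$. For $i\notin W$, the polynomial $R_i$ vanishes on $W$ and equals $1$ at $z_i$. Put
\[
P'=P_1\sum_{i\notin W}R_i^2+\delta R_0,\qquad\delta=\frac{\rho^2}{8N_DB}.
\]
Then $y_iP'(z_i)\ge\delta$ for every $i$. Moreover $\deg P'\le D+4D_1$ and $\|P'\|/\delta\le D^{o(D)}B^3$. Since $C_1$ does not depend on $\kappa$ and $k\le D^{d+1}$, these bounds are at most $(1+\gamma)D$ and $D^{\gamma D}$ once $\kappa$ is small. \qed

\section{Proof of Theorem~\ref{thm:generallower}}\label{app:general}

Let $k=\lceil n^{d/(d+1)}/\log^Bn\rceil$ with a large constant $B$, and let $L=Ck^{1/d}\log n$. Apply the last part of Theorem~\ref{thm:cancel} to the first $2k$ points. With high probability, every $g_\xi=\sum_{i\le2k}\xi_iK(x_i,\cdot)$ satisfies $\|g_\xi\|\ge e^{-L}\|\xi\|_1$. We condition on these points and split them into two halves.

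For at least one half $I$, every $g_\xi$ supported on $I$ is at distance at least $e^{-L}\|\xi\|_1$ from the constants. Otherwise there would be $g$ and $g'$, one from each half and with $\|\xi\|_1=1$, at distance less than $e^{-L}$ from constants $\beta$ and $\beta'$. These constants are nonzero, and $\beta'g-\beta g'$ would violate the bound above.

So for nonzero $\xi\in\R^I$ there is an $l$ with $\|\partial_lg_\xi\|\ge e^{-L}\|\xi\|_1/d$. By Theorem~\ref{thm:cartan}, $|\partial_lg_\xi|\ge e^{-L'}\|\xi\|_1$ outside an exceptional set of volume $1/n$, where $L'=CL\log^dn$. Put $R=e^{4L'}$ and suppose $\|\xi\|_1>R$. Cut the lines parallel to $e_l$ into segments of length comparable to $\|\xi\|_1^{-2/3}$. We have $\|\partial_l^2g_\xi\|\le C\|\xi\|_1$. Thus on a segment not contained in the exceptional set, $g_\xi$ is within $o(1)$ of an affine function whose increment tends to infinity in modulus. The average of $\cos^2(\pi g_\xi)$ on such a segment is $1/2+o(1)$. Approximating $p$ in $L^1$ by step functions, we obtain $\int\cos^2(\pi g_\xi)\,d\mu\le2/3$ for large $n$, uniformly in these $\xi$.

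Now use the identity of Step~2 in the proof of Theorem~\ref{thm:lower}, with the other $n-2k$ centers and $b=1$, so that $\phi(u)=\cos^2\pi u$. Replace the moments by the values $f_c(x_i)$, $i\in I$. Take all widths equal to $h=1/(6nR)$, and take the targets $t=y/(6R)$ for $y\in\{-1,1\}^I$.

Frequencies with $\|\xi\|_1\le R$ have $\cos(2\pi\,\xi\cdot t)\ge1/2$. As in Step~3, they contribute at least $\frac14(h/2n^2)^k=e^{-O(kL')}$, which is $e^{-o(n)}$ if $B$ is large. By Markov's inequality, with high probability the other frequencies contribute at most $(2/3)^{n/2}$ in modulus, for all targets at once. Hence $\mathcal I(t)\ge e^{-n}$ for every $y$. Some $f_c\in\F_1$ therefore has $|f_c(x_i)-t_i|\le\sqrt n\,h<|t_i|$ for all $i\in I$, and this machine realizes $y$. \qed

\end{document}
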